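# A constant number of messages per iteration synchronizes randomly regularized Gossip K-means on smoothly distributed data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fellus, Picard and Gosselin observed that the nodes of Gossip K-means come to agree with far fewer messages than their analysis requires, and left a guarantee open. We prove one for a version of their algorithm which runs in lock-step rounds on a complete network, omits codeword-shifting, and adds to each cluster a random phantom sample of arbitrarily small fixed weight. The pooled data must be close to a smooth positive density on a cube, and local dataset sizes must be at most a fixed multiple of their average. The allocation of the samples and the initial codebooks are otherwise arbitrary. Let each of the $N$ nodes send a fixed number $M$ of messages per iteration, above a threshold independent of $N$. With high probability, after $O((\log N)/M)$ iterations the mismatch rate between nodes is of order at most $2^{-M/2}$ plus the distance of the data to the density, and it stays so for exponentially long. From independent random codebooks, $\Omega((\log N)/M)$ iterations are necessary.

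## I. INTRODUCTION

A clustering computed by a network is useful only if the nodes agree on it: a sample should get the same label whichever node quantizes it. Without a coordinator this is a symmetry-breaking problem, since all $K!$ numberings of the clusters are equally good.

Given a set $X$ of $n$ samples in $\mathbb R^D$, K-means looks for a codebook $\mu=(\mu_1,\dots,\mu_K)$ with a small mean square error

$$\mathrm{MSE}(\mu)=\frac1n\sum_{x\in X}\min_k|x-\mu_k|^2 .$$

In Gossip K-means [1], $X$ is split between $N$ nodes, each starting from its own random codebook. At every iteration a node labels its samples, then averages its cluster statistics with other nodes by sending $M$ messages. The analysis of [1] takes $M$ large enough to reproduce a centralized iteration, which makes $M$ grow with $N$ and with the inverse of an assignment margin. Its experiments show that a much smaller $M$ still leads to agreement, gradually, across iterations.

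Averaging alone does not explain this. A large constant $M$ does bring most *codebooks* close to each other at once. However, averaging independently numbered clusters sends all $K$ codewords to nearly the same point, and there nearby codebooks define unrelated *partitions*. One has to show that the network leaves this state, and every state in which only some codewords coincide.

In this paper we show that it does, with $M$ independent of $N$, for every $K$ and $D$. After reviewing earlier work in section 2, we specify in section 3 the algorithm (lock-step rounds, phantom samples, no codeword-shifting) and the data (close to a smooth positive density, with bounded size imbalance). In section 4 we prove that the nodes synchronize from any initial codebooks after $O(\log N)$ messages per node *in total*. Section 5 gives a matching lower bound. Section 6 lists what remains open.

## II. RELATED WORK

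### A. Centralized approaches

Lloyd's algorithm [2] alternates assignments and barycenter updates. For positive densities its codewords do not merge [3], and for analytic densities its iterates converge [4]. We need such facts for perturbed iterations. Lemma IV.8 is a robust form of the non-degeneracy in [3]. Lemma IV.2 uses Sard's theorem in the way that is standard for stochastic approximation [5].

### B. Distributed clustering strategies

*Full aggregation.* The algorithms of [1], [6]–[8] reach exact or very accurate consensus at every iteration. Agreement is then immediate, but each iteration takes a number of rounds that grows with $N$.

*Penalized objectives.* Kar and Swenson [9] and Armacki et al. [10] use few exchanges per iteration and penalize disagreement between neighbors. Their codebooks agree as the penalty tends to infinity. The limits in [9] may have coinciding codewords, which is the case that we must exclude.

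*Local iterations.* Vardhan et al. [11] analyze infrequent aggregation, assuming a good initialization and homogeneous data.

We know of no earlier bound on the time that Gossip K-means needs to agree on labels when $M$ is constant.

### C. Gossip protocols and symmetry breaking

Sum-weight averaging is due to Kempe et al. [12], and further bounds for its asynchronous form appear in [13]. Majority-type dynamics break ties by amplifying fluctuations of order $N^{-1/2}$ [14], [15]. The same mechanism acts here, but the opinions are codebooks and the unstable states are not known explicitly. We therefore compare two nearby trajectories and show that they cannot both stay trapped, an idea used for saddle points by Jin et al. [16].

## III. GOSSIP CLUSTERING ALGORITHM

The data lie in $\Omega=[-1,1]^D$, and $K\ge2$. Node $i$ holds $X^{(i)}$, described by the measure $P_i=\frac Nn\sum_{x\in X^{(i)}}\delta_x$. The pooled distribution is $P=\frac1N\sum_iP_i$.

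```
Algorithm 1: iteration t = 1, 2, ... at node i
1  Compute the statistics (s_k, n_k)_k of the current codebook by Eq. (1)
2  For each k, add θ g_k to s_k, with g_k a fresh standard Gaussian vector
3  Repeat M times, simultaneously with the other nodes:
4      Halve all statistics and send a copy to a uniformly random other node
5      Add the statistics received
6  Set the codebook to (s_k / n_k)_k
```

### A. Local optimization (step 1)

Let $V_k(\mu)$ be the Voronoi cells of $\mu$, with ties going to the lowest index. The local statistics are $T_i(\mu)=(s_k,n_k)_k$, where

$$s_k=\int_{V_k(\mu)}x\,dP_i,\qquad n_k=\theta+P_i(V_k(\mu)). \tag{1}$$

Together with line 2, this gives each cluster a Gaussian *phantom sample* of weight $\theta\in(0,1]$. The algorithm of [1] has $\theta=0$. Phantom samples define the codeword of an empty cluster, and they provide the smoothness that our proof needs. They are private to each node and treat all labels alike, so they carry no information on how to break the symmetry.

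### B. Gossip aggregation (step 2)

Lines 3–5 are the sum-weight protocol of [1], scheduled in rounds as in [12]. Let $\mu^{(i)}(t)$ be the codebook of node $i$ after iteration $t$, and let $S_i(t)=T_i(\mu^{(i)}(t-1))$. Let $\nu_t$ be the empirical distribution of the $S_i(t)$.

The *consensus codebook* of a distribution $\nu$ with mean $(\bar s_k,\bar n_k)_k$ is $(\bar s_k/\bar n_k)_k$. We write $\mu(t)\in\Omega^K$ for that of $\nu_t$. The *move* of iteration $t$ is $|\mu(t+1)-\mu(t)|$.

### C. Data and consistency criterion

We fix a density $f$ which is $C^\infty$ and positive on $\Omega$, and a number $B\ge1$. We assume $P_i(\Omega)\le B$ for all $i$, and set

$$\rho=\sup_{A\subset\Omega\text{ convex}}\Big|P(A)-\int_Af\Big| .$$

If $X$ is an i.i.d. sample from $f$, then $\rho\to0$ almost surely as $n\to\infty$ [17]. Nothing else is assumed about the allocation. For instance, each node may hold a single sample, or samples from a single cluster.

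Following [1], consistency is measured by the rate of membership mismatches

$$\mathrm{PMM}(t)=\frac1N\sum_iP\{x:\ \mu^{(i)}(t)\text{ and }\mu(t)\text{ give }x\text{ different labels}\}.$$

A codebook is *stationary* if each of its distinct codewords $z$, with multiplicity $p$ and Voronoi cell $W$, satisfies $\int_W(x-z)f=p\theta z$. When the codewords are distinct, this is Lloyd's fixed-point equation with a ridge term $\theta$.

## IV. CONVERGENCE ANALYSIS

We first show that the consensus codebook makes few large moves, and that between them it is either well separated or partly collapsed. We then show that collapsed states are unstable. The proofs are given in Appendix A.

Put $\eta=2^{-M/2}$. Constants $c,C>0$ depend only on $K,D,B,f,\theta$, and $C_M$ may also depend on $M$. All lemmas hold for $\eta$ and $\rho$ small enough in terms of these parameters (and of $\varepsilon$ when it appears), and then for $N$ large enough.

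Statistics lie in the box $\mathcal S=\{|s_k|_\infty\le B+1,\ \theta\le n_k\le B+1\}$, of dimension $d=K(D+1)$. For a signed measure $\sigma$, we write $\|\sigma\|_1$ for its total variation norm. On $\mathcal S$ we also use the weaker norm $\|\sigma\|_*=\sup\sigma(\phi)$, taken over functions $\phi$ whose derivatives of orders $0$ to $d$ are bounded by $1$.

### A. What a node hears

Let $H$ be the size of generation $M$ of a branching process with offspring law $1+\mathrm{Poisson}(1)$. Let $Y=(s_k,n_k)_k$ be the average of $H$ independent samples from $\nu$, and put

$$\hat\mu_k=\frac{s_k+\theta g_k/\sqrt H}{n_k}. \tag{2}$$

Let $\Gamma^\nu(S)$ be the law of $\hat\mu$ when the first sample is replaced by $S$. Its image under $T_i$ is a Markov kernel $Q_i^\nu(S,\cdot)$ on $\mathcal S$. The error of node $i$ at iteration $t$ is $e_i=\min(1,|\mu^{(i)}(t)-\mu(t)|)$.

**Lemma IV.1** *Conditionally on the statistics $S_1(t),\dots,S_N(t)$:*

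1. *The law of $\mu^{(i)}(t)$ is within $C_M/N$ of $\Gamma^{\nu_t}(S_i(t))$ in total variation.*
2. *The codebooks are functions of $N(M+1)$ independent inputs, and changing one input changes at most $2^M$ codebooks.*
3. *$\mathbb EH=\eta^{-2}$ and $\mathbb E[1/H]\le26\eta^2$.*
4. *There are a constant $C_0$ and $\gamma=\gamma(M)>0$ such that $\frac1N\sum_ie_i\le C_0\eta$ with probability at least $1-e^{-2\gamma N}$.*

We call an iteration *accurate* when $\frac1N\sum_ie_i\le C_0\eta$.

### B. Separated and collapsed codebooks

**Lemma IV.2** *Let $\varepsilon>0$.*

1. *There is $\varepsilon'>0$, independent of $M$ and $N$, such that at every accurate iteration with move at most $\varepsilon'$, $\mu(t)$ is within $\varepsilon$ of a stationary codebook.*
2. *Any sequence of consecutive accurate iterations contains at most $C/\varepsilon^2$ moves larger than $\varepsilon$.*

Focusing on one iteration, we write $\mu,\mu^+$ for $\mu(t),\mu(t+1)$, and $n_k^+$ for the mean weights under $\nu_{t+1}$.

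**Lemma IV.3** *There are $\delta,\varepsilon_0\in(0,1)$ depending only on $K,D,f$, and a constant $L$, with the following property. If an accurate iteration satisfies $\sum_kn_k^+|\mu_k^+-\mu_k|^2\le\varepsilon_0^2$, then any two codewords of $\mu$ are either within $L\eta$ of each other or more than $\delta$ apart.*

Since $n_k^+\le2$, the lemma applies to every move of size at most $\varepsilon_0/2$. The labels then split into *groups* of nearly equal codewords. We call $\mu$ *collapsed* if some group has two labels or more. Let $\Pi$ be the orthogonal projection which subtracts from each $v_k$ the average of $v$ over the group of $k$.

### C. Instability of collapsed codebooks

We now compare two networks, with distributions $\nu,\tilde\nu$ and consensus codebooks $\mu,\tilde\mu$. Let $a=\|\tilde\nu-\nu\|_*$. For $0\le\tau\le1$, let $\nu^\tau=(1-\tau)\nu+\tau\tilde\nu$, with consensus codebook $\mu^\tau$ and derivative $\dot\mu^\tau$. With $\hat\mu$ as in (2), define

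$$\mathcal D^\nu[F](v)=\frac{d}{dr}\Big|_{r=0}\mathbb EF(\hat\mu+rv).$$

To leading order, a node perceives the difference between the networks only through their consensus codebooks:

**Lemma IV.4** *For $S,S'\in\mathcal S$ and measurable $F$ with $|F|\le1$,*

$$\|\Gamma^\nu(S)-\Gamma^\nu(S')\|_1\le C\eta|S-S'|, \tag{3}$$

$$\big(\Gamma^{\tilde\nu}(S)-\Gamma^\nu(S)\big)(F)=\int_0^1\mathcal D^{\nu^\tau}[F](\dot\mu^\tau)\,d\tau+O(a). \tag{4}$$

*Consequently, for a probability measure $\lambda$ and a signed measure $\sigma$ of zero mass,*

$$\|\sigma Q_i^\nu\|_1\le C\eta\|\sigma\|_1,\qquad \|\lambda(Q_i^{\tilde\nu}-Q_i^\nu)\|_1\le \frac{Ca}\eta,\qquad \|\sigma(Q_i^{\tilde\nu}-Q_i^\nu)\|_1\le Ca\|\sigma\|_1. \tag{5}$$

At a collapsed codebook, convexity forces differences inside the groups to be amplified by a factor of order $1/\eta$. All other differences have a smaller effect:

**Lemma IV.5** *Let $\mu\in\Omega^K$ be collapsed, and suppose $|\Pi\tilde\mu|\le2\sqrt KL\eta$ and $a\le\eta^{2/3}$. Put*

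$$z=\mu-\Pi\mu,\qquad b=|\Pi(\tilde\mu-\mu)|,\qquad\omega=\eta^{2/3}+\rho,\qquad \ell_w(S)=\sum_k\langle s_k-n_kz_k,w_k\rangle .$$

*For any probability measures $\lambda_i$, the measure $\sigma=\frac1N\sum_i\lambda_i(Q_i^{\tilde\nu}-Q_i^\nu)$ satisfies*

$$\|\sigma\|_*\le\frac C\eta(b+\omega a),\qquad \sigma(\ell_w)\ge\frac1\eta\big(cb^2-C\omega a|w|\big)$$

*for every $w$ such that $\Pi w=\Pi(\tilde\mu-\mu)$.*

The amplified difference competes with the random fluctuations of the network. These need care, because a node keeps its data and remembers its past through its own statistics. Counting time from $0$, start from any statistics in $\mathcal S$ and define

$$\lambda_{i,0}=\delta_{S_i(0)},\qquad\lambda_{i,t+1}=\lambda_{i,t}Q_i^{\nu_t},\qquad\zeta_t=\nu_t-\frac1N\sum_i\lambda_{i,t}.$$

**Lemma IV.6** *There is $C_1\ge1$, independent of $M$, such that $\mathbb E\|\zeta_t\|_*\le C_MC_1^t/\sqrt N$ for all $t$.*

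For large $M$, the rate $c/\eta$ beats the rate $C_1$. For a threshold $\varepsilon_1\le\min(\varepsilon_0/2,\delta/4)$, call an iteration *calm* if it is accurate and its move is at most $\varepsilon_1$. Call it *stuck* if moreover $\mu(t)$ is collapsed. By Lemma IV.3, consecutive calm iterations have the same groups.

**Lemma IV.7** *The constant $\varepsilon_1$ can be chosen so that the following holds. For every $\alpha\in(0,1)$ there is $J=J(\alpha,M)$ such that, for large $N$ and from any state, the next $\lceil 2\log_2(N)/M\rceil+J+1$ iterations are all stuck with probability at most $2\alpha$.*

### D. Synchronization

The *separation* of a codebook is the smallest distance between two of its $K$ codewords. Once gained, it is not lost:

**Lemma IV.8** *There are $\theta_0,\delta'>0$, depending only on $K,D,f$, such that the following holds when $\theta\le\theta_0$. Along consecutive accurate iterations, once the separation of $\mu(t)$ exceeds $\delta$, it remains at least $\delta'$.*

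These lemmas combine into our main result.

**Theorem IV.9** *Fix $K$, $D$, $B$, a smooth positive density $f$ on $\Omega$, and $\theta\in(0,\theta_0]$. There are constants $M_0,\rho_0,C>0$ such that, for every fixed $M\ge M_0$, Algorithm 1 satisfies*

$$\mathrm{PMM}(t)\le C\,(2^{-M/2}+\rho)\qquad\text{for all }\ \frac{C\ln N}{M}\le t\le e^{\gamma N}$$

*with probability tending to $1$ as $N\to\infty$, where $\gamma=\gamma(M)>0$. This holds uniformly over datasets with $\rho\le\rho_0$, allocations with $P_i(\Omega)\le B$, and initial codebooks.*

*Moreover, let $\varepsilon>0$ and let $M_0,\rho_0$ also depend on $\varepsilon$. Then $\mu(t)$ is within $\varepsilon$ of a stationary codebook with $K$ distinct codewords at all these iterations, except for a number bounded independently of $M$ and $N$.*

## V. LOWER BOUND

The delay in Theorem IV.9 has the right order for the independent random initialization of [1].

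**Theorem V.1** *Suppose that all $NK$ initial codewords are drawn independently from one density. For any data and any $N$, $M$, $t\ge1$,*

$$\mathbb E\,\mathrm{PMM}(t)\ge1-\frac1K-\frac{2^{Mt}}{\sqrt N}.$$

Thus the nodes agree essentially no better than by chance until each has sent about $\frac12\log_2N$ messages. Under the assumptions of Theorem IV.9, synchronization from independent codebooks costs $\Theta(\log N)$ messages per node, with constants independent of $M$. Spreading these messages over many K-means iterations changes their number by at most a constant factor.

## VI. CONCLUSION

We proved that randomly regularized Gossip K-means, on data close to a smooth positive density, needs only a constant number of messages per iteration to make its nodes agree up to a small error. Near coinciding codewords, the assignment step itself amplifies small fluctuations until one numbering of the clusters prevails. This gives a mechanism for the progressive agreement reported in [1].

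The agreement is approximate, as must be expected when a fraction of about $e^{-M}$ of the nodes receives nothing during an iteration. The threshold $M_0$ is not explicit and depends on $\theta$. Our proof does not cover $\theta=0$, the asynchronous schedule analyzed in [1], or codeword-shifting. These cases remain open.

## APPENDIX A: PROOFS

We first record some elementary facts. A slab of width $s$ has $P$-mass at most $Cs+\rho$. Integrating over level sets shows that bounded affine functions and squared distances have the same integrals over a convex set under $P$ and $f$, up to $O(\rho)$.

In a given iteration, let $\pi_k=\frac1N\sum_iP_i|_{V_k(\mu^{(i)})}$, so that $\sum_k\pi_k=P$. By (1),

$$n_k^+(\mu_k^+-\mu_k)=\int(x-\mu_k)\,d\pi_k-\theta\mu_k. \tag{6}$$

If node $i$ gives the label $k$ to $x\in\Omega$, then

$$|x-\mu_k|^2\le|x-\mu_l|^2+Ce_i\quad\text{for all }l. \tag{7}$$

Let $E_P(\mu)=\mathrm{MSE}(\mu)+\theta|\mu|^2$, and let $E_f$ be the same energy with $f$ in place of $P$. Consider the quadratic function $y\mapsto\sum_k\int|x-y_k|^2d\pi_k+\theta|y|^2$. It is minimal at $\mu^+$, where it is at least $E_P(\mu^+)$. In an accurate iteration its value at $\mu$ is at most $E_P(\mu)+C\eta$, by (7). Hence

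$$E_P(\mu^+)\le E_P(\mu)-\sum_kn_k^+|\mu_k^+-\mu_k|^2+C\eta,\qquad n_k^+\ge\theta. \tag{8}$$

Finally, let $\mu'\in\Omega^K$ have its distinct codewords at least $s$ apart, with $s\le1$. Let $G$ be a class of equal codewords of $\mu'$, with Voronoi cell $W$. In an accurate iteration,

$$\Big\|\sum_{k\in G}\pi_k-P|_W\Big\|_1\le C\Big(\frac{|\mu-\mu'|+\sqrt\eta}{s}+\rho\Big). \tag{9}$$

Indeed, nodes with $e_i>\sqrt\eta$ carry mass at most $C\sqrt\eta$. By (7), the other nodes misplace points only in slabs of width $C(|\mu-\mu'|+\sqrt\eta)/s$ around the bisectors.

### A. Proof of Lemma IV.1 (what a node hears)

1. Explore the rounds backwards from node $i$, and let $A$ be the current set of nodes whose statistics reach $i$. In the preceding round, each node outside $A$ joins it independently with probability $|A|/(N-1)$. The number of new nodes is within $C|A|^2/N$ of $\mathrm{Poisson}(|A|)$ in total variation. A node of $A$ sends to $A$ with probability at most $C|A|^2/N$.

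If the latter never happens, node $i$ ends with $2^{-M}$ times the sum of the perturbed statistics over the final set $A$. Given its size, $A\setminus\{i\}$ is uniform. Replacing it by a sample drawn with replacement from all nodes costs another $C|A|^2/N$. The total error is at most $CM\,\mathbb EH^2/N$.

2. The inputs are the $NM$ message targets and the $N$ tuples of phantom samples. Changing one tuple alters one node before the first round. Changing one target alters two nodes after that round. The number of altered nodes at most doubles in each later round.

3. Clearly $\mathbb EH=2^M$. Given the size $H_r=h$ of generation $r$, the ratio $H_{r+1}/h$ is an average of $h$ copies of $1+\mathrm{Poisson}(1)$. Since $\mathbb E(1+\mathrm{Poisson}(1))^{-2}<0.49$, Jensen's inequality gives $\mathbb EH_r^{-2}\le0.49^r$. Apply the identity

$$\frac1y=\frac1{2h}-\frac{y-2h}{4h^2}+\frac{(y-2h)^2}{4h^2y}$$

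to $y=H_{r+1}\ge h$. It gives $\mathbb EH_{r+1}^{-1}\le\frac12\mathbb EH_r^{-1}+\frac14\,0.49^r$. Therefore $2^M\mathbb EH^{-1}\le1+\frac12\sum_r0.98^r=26$.

4. In (2), $\hat\mu_k-\mu_k=(s_k-n_k\mu_k+\theta g_k/\sqrt H)/n_k$. Here $n_k\ge\theta$, and $s_k-n_k\mu_k$ is an average of $H$ bounded centered independent terms. Thus

$$\mathbb E\big[|\hat\mu-\mu|^2\,\big|\,H\big]\le C/H. \tag{10}$$

The same bound holds if one sample is replaced by $S$, or if the Gaussian term is dropped. Parts 1 and 3 give $\mathbb Ee_i\le C_0\eta/2$ for a suitable $C_0$. Part 2 and the bounded differences inequality [18] finish the proof. ∎

### B. Proof of Lemma IV.2 (few large moves)

1. Let $Z$ be the set of stationary codebooks. If the claim fails, there is a sequence of accurate iterations in which $\eta$, $\rho$ and the move tend to $0$, while $\mu$ tends to some $\mu'\notin Z$. Sum (6) over a class of equal codewords of $\mu'$ and pass to the limit using (9). This shows that $\mu'$ is stationary, a contradiction. Summing the stationarity equations in the same way shows that $Z$ is closed.

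2. We first prove that $E_f(Z)$ has Lebesgue measure zero. Fix which codewords are equal, and view $E_f$ as a function of the distinct ones, taken in the interior of $\Omega$. This function is differentiable, and stationary codebooks are its critical points.

Each Voronoi cell in $\Omega$ is a polytope whose defining inequalities depend polynomially on the codewords. Partition the parameter space according to the signs of all minors of these systems. Each part is semialgebraic, hence a finite union of connected smooth manifolds [19]. On each manifold the cells have a constant combinatorial type, and their vertices are smooth by Cramer's rule. Barycentric subdivision then shows that $E_f$ is $C^\infty$ on the manifold. A stationary codebook is a critical point of this restriction, so Sard's theorem gives the claim.

As $E_f(Z)$ is compact, there is $\beta>0$ such that its $2\beta$-neighborhood $U$ has measure at most $\theta\varepsilon^2/4$. By part 1, there is $\varepsilon'\le\varepsilon$ such that a move of size at most $\varepsilon'$ starts with $E_P(\mu)$ within $\beta$ of $E_f(Z)$. Take $\eta$ so small that the last term of (8) is below $\min(\beta,\theta\varepsilon'^2/2)$.

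Then $E_P$ increases only along intervals contained in $U$. Each level outside $U$ is therefore crossed downwards at most once. A move larger than $\varepsilon$ lowers $E_P$ by at least $\theta\varepsilon^2/2$, so it crosses a set of such levels of measure at least $\theta\varepsilon^2/4$. Since $0\le E_P\le(4+K)D$, there are at most $C/\varepsilon^2$ such moves. ∎

### C. Proof of Lemma IV.3 (separated or collapsed)

In this proof $c',C'$ depend only on $K,D,f$. Set $\delta_0=1$ and $\delta_{j+1}=\kappa\delta_j^{D+1}$, with $\kappa\le1/8$ chosen below. Let $\delta=\delta_{K^2}$. For some $j<K^2$, no distance between two codewords lies in $(\delta_{j+1},\delta_j]$. The labels then split into classes of diameter at most $\delta_{j+1}$, at mutual distances larger than $\delta_j$.

Let $G$ be a class with barycenter $z$ and radius $r=\max_{k\in G}|\mu_k-z|>0$. Put

$$v_k=\frac{\mu_k-z}r,\qquad \psi(x)=\max_{k\in G}\langle x-z,v_k\rangle .$$

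The $v_k$ sum to zero, and one of them, say $v_*$, is a unit vector. Hence $\psi(x)\ge|\langle x-z,v_*\rangle|/K$.

By (7), a point labelled $k\in G$ by node $i$ satisfies $\langle x-z,v_k\rangle\ge\psi(x)-r-Ce_i/r$. Also by (7), a point within $\delta_j/8$ of $z$ is labelled in $G$ unless $e_i\ge c\delta_j^2$. The integral of $\psi f$ over the points of $\Omega$ in that ball is at least $c'\delta_j^{D+1}$. Therefore

$$\sum_{k\in G}\int\langle x-z,v_k\rangle\,d\pi_k\ge c'\delta_j^{D+1}-r-C\Big(\rho+\frac\eta{\delta^2}+\frac\eta r\Big).$$

Now pair (6) with $v_k$ and sum over $G$. Since $\sum_k\langle\theta z,v_k\rangle=0$, the left side above is at most $C'(\varepsilon_0+r)$.

Choose $\kappa$ with $(C'+1)\kappa\le c'/4$, and $\varepsilon_0$ with $C'\varepsilon_0\le c'\delta^{D+1}/4$. For small $\eta,\rho$ we obtain $C\eta/r\ge c'\delta^{D+1}/4$. This gives $2r\le L\eta$ for a constant $L$. ∎

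### D. Proof of Lemma IV.4 (response of a node)

Given $H=h$ and $Y=y$, the vector $\hat\mu$ has density

$$\prod_k\big(n_k\sqrt h/\theta\big)^D\,\varphi\big(\sqrt h\,(n_k\hat\mu_k-s_k)/\theta\big),$$

where $\varphi$ is the standard Gaussian density. Its derivatives of order $j$ in $y\in\mathcal S$ have $L^1$ norm $O(h^{j/2})$. The same bound thus holds for the derivatives of

$$F_h(y)=\mathbb E[F(\hat\mu)\mid H=h,\,Y=y].$$

Replacing $S$ by $S'$ changes $y$ by $(S'-S)/h$. Since $\mathbb EH^{-1/2}\le C\eta$, this proves (3).

Let $S_1,S_2,\dots$ be independent samples from $\nu^\tau$, and let $Y$ be the average of the first $H$. Then

$$\frac d{d\tau}\Gamma^{\nu^\tau}(S)(F)=\mathbb E\,(\tilde\nu-\nu)(\phi),\qquad \phi(S')=(H-1)F_H\Big(\frac{S+S'+S_3+\dots+S_H}H\Big),$$

with $\phi=0$ if $H=1$. The derivatives of $\phi$ of order $j\ge2$ are $O(H^{1-j/2})=O(1)$. Its gradient is $\nabla F_H(Y)+O(1)$, because the two arguments differ by $O(1/H)$. Let $\Delta=(\Delta s_k,\Delta n_k)_k$ be the difference between the means of $\tilde\nu$ and $\nu$, so that $|\Delta|\le Ca$. We get

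$$(\tilde\nu-\nu)(\phi)=\langle\nabla F_H(Y),\Delta\rangle+O(a).$$

Differentiating the density gives

$$\mathbb E\langle\nabla F_H(Y),\Delta\rangle=\mathbb E\Big[F(\hat\mu)\frac{\sqrt H}\theta\sum_k\langle g_k,\Delta s_k-\Delta n_k\hat\mu_k\rangle\Big]+O(a),$$

$$\mathcal D^{\nu^\tau}[F](v)=\mathbb E\Big[F(\hat\mu)\frac{\sqrt H}\theta\sum_k\langle g_k,n_kv_k\rangle\Big]. \tag{11}$$

We have $\Delta s_k-\Delta n_k\mu_k^\tau=\bar n_k\dot\mu_k^\tau$, where $\bar n_k$ is the mean weight under $\nu^\tau$. Hence

$$\Delta s_k-\Delta n_k\hat\mu_k-n_k\dot\mu^\tau_k=\Delta n_k(\mu_k^\tau-\hat\mu_k)+(\bar n_k-n_k)\dot\mu^\tau_k .$$

Given $H$, the right side has $L^2$ norm $O(a/\sqrt H)$, by (10) and the variance of $n_k$. Cauchy–Schwarz and integration over $\tau$ give (4).

The first bound of (5) follows from (3). The second follows from (4), (11) and $\mathbb E\sqrt H\le1/\eta$. The third holds because the main term of (4) does not depend on $S$. ∎

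### E. Proof of Lemma IV.5 (amplification inside the groups)

The consensus codebook is a smooth function of the mean statistics. Thus

$$\mu^\tau=(1-\tau)\mu+\tau\tilde\mu+O(a^2),\qquad\dot\mu^\tau=\tilde\mu-\mu+O(a^2).$$

In particular $|\Pi\mu^\tau|\le C\eta$. Put $u=\hat\mu-z$, with $\hat\mu$ drawn according to (2) from $\nu^\tau$. By (10), $\mathbb E|u|^2\le C\eta^{4/3}$.

*Replacing Voronoi cells by cones.* The vector $z$ takes a constant value $z_G$ on each group $G$, and these values are at least $\delta/2$ apart. Let $W_G$ be their Voronoi cells. Define the *cone labelling* by giving $x\in W_G$ the label $k\in G$ that maximizes $\langle x-z_G,u_k\rangle$. It depends on $u$ only through $\Pi u$.

Suppose that $x$ has Voronoi label $k$ under $\hat\mu$ and cone label $l\ne k$. If $k$ and $l$ are in different groups, then $x$ is within $C|u|$ of the bisector of $z_k$ and $z_l$. If they are in the same group $G$, then

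$$0\le\langle x-z_G,u_l-u_k\rangle\le\tfrac12(|u_l|^2-|u_k|^2)\le|u|\,|u_l-u_k| .$$

Almost surely $u_k\ne u_l$, so in both cases $x$ lies in one of at most $K^2$ slabs of width $C|u|$. The two labellings therefore differ on a set of $P$-mass at most $C(|u|+\rho)$.

For a test function $\phi$ of the norm $\|\cdot\|_*$, put $F=\frac1N\sum_i\phi\circ T_i$. Define $F^\circ$ in the same way from the cone labelling. As $\phi$ is Lipschitz and the $P_i$ average to $P$, we have $|F-F^\circ|\le C(|u|+\rho)$. By (11) and Cauchy–Schwarz,

$$|\mathcal D^{\nu^\tau}[F-F^\circ](\dot\mu^\tau)|\le C\omega a/\eta .$$

Set $v=\Pi(\tilde\mu-\mu)$. Since $F^\circ$ depends only on $\Pi u$, and $a^2\le\omega a$, equation (4) becomes

$$\sigma(\phi)=\int_0^1\mathcal D^{\nu^\tau}[F^\circ](v)\,d\tau+O(\omega a/\eta). \tag{12}$$

With (11), this proves the upper bound.

*Lower bound.* Consider the convex, positively homogeneous, Lipschitz function

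$$\Phi(u)=\sum_G\int_{W_G}\max_{k\in G}\langle x-z_G,u_k\rangle\,dP .$$

For $\phi=\ell_w$, the function $F^\circ$ equals $\partial_w\Phi(u)$ plus a constant, almost everywhere. The vector $w-v$ is constant on groups, so $\partial_{w-v}\Phi$ is constant. Hence

$$\mathcal D^{\nu^\tau}[F^\circ](v)=\mathbb E\int p_{H,Y}\;d(\partial_v^2\Phi).$$

Here $p_{H,Y}$ is the Gaussian density of $u$ given $(H,Y)$, and $\partial_v^2\Phi$ is a nonnegative measure by convexity.

By Lemma IV.1(3), (10) and Markov's inequality, the following holds with probability at least $1/4$: $H$ lies in $[2^M/104,\,4\cdot2^M]$, and the conditional mean $\bar u$ of $u$ satisfies $|\Pi\bar u|\le C\eta$. The measure $\partial_v^2\Phi$ is invariant under translations that are constant on groups, so we may assume $\bar u=\Pi\bar u$. The density of $u/\eta$ is then at least $c$ on the ball $\mathcal B$ of radius $2$ about the origin. By homogeneity,

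$$\mathcal D^{\nu^\tau}[F^\circ](v)\ge\frac c\eta\,\partial_v^2\Phi(\mathcal B).$$

It remains to show that $\partial_v^2\Phi(\mathcal B)\ge c$ when $v=\Pi v$ and $|v|=1$. Some group $G$ contains labels $k,l$ with $|v_k-v_l|\ge K^{-1/2}$. Since $W_G\cap\Omega$ contains a ball of radius $c$, for small $\rho$ we have

$$\Phi(v)+\Phi(-v)\ge\int_{W_G}|\langle x-z_G,v_k-v_l\rangle|\,dP\ge c .$$

As $\Phi$ is Lipschitz, $\Phi(u_0+v)+\Phi(u_0-v)-2\Phi(u_0)\ge c/2$ for all $u_0\perp v$ of norm below a constant. This second difference is at most the mass of the second derivative on the segment $[u_0-v,u_0+v]$. Integrating over $u_0$ proves the claim. The lower bound follows from (12), whose error term is multiplied by $C|w|$. ∎

### F. Proof of Lemma IV.6 (fluctuations)

Put $\xi_{i,s}=\delta_{S_i(s)}-\delta_{S_i(s-1)}Q_i^{\nu_{s-1}}$, a measure of zero mass. For Markov kernels $R_i$ determined by the statistics up to time $s-1$, we claim that

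$$\mathbb E\Big\|\frac1N\sum_i\xi_{i,s}R_i\Big\|_*\le\frac{C_M}{\sqrt N}. \tag{13}$$

The conditional mean has norm at most $C_M/N$ by Lemma IV.1(1). For the centered part, let $\mathcal H$ be the dual of the Sobolev space $W^{d,2}(\mathcal S)$. By Sobolev embedding, $\|\cdot\|_*\le C\|\cdot\|_{\mathcal H}\le C\|\cdot\|_1$. Apply the Efron–Stein inequality [18] in an orthonormal basis of $\mathcal H$. With Lemma IV.1(2), it bounds the variance by $C(M+1)4^M/N$. This proves (13).

By the definitions,

$$\zeta_t=\sum_{s=1}^t\frac1N\sum_i\xi_{i,s}Q_i^{\nu_s}\cdots Q_i^{\nu_{t-1}}. \tag{14}$$

The kernels in the term of index $s$ depend on the future, so we replace them by predictions made at time $s-1$. Set

$$\bar\lambda_{i,s-1}=\delta_{S_i(s-1)},\qquad\bar\nu_r=\frac1N\sum_i\bar\lambda_{i,r},\qquad\bar\lambda_{i,r+1}=\bar\lambda_{i,r}Q_i^{\bar\nu_r}.$$

For $r\ge s$, unrolling the recursion gives

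$$\nu_r-\bar\nu_r=\sum_{j=s}^r\frac1N\sum_i\Big[\xi_{i,j}+\delta_{S_i(j-1)}\big(Q_i^{\nu_{j-1}}-Q_i^{\bar\nu_{j-1}}\big)\Big]Q_i^{\bar\nu_j}\cdots Q_i^{\bar\nu_{r-1}} .$$

Let $p_r=\mathbb E\|\nu_r-\bar\nu_r\|_*$, so that $p_{s-1}=0$. By (13) and (5),

$$p_r\le\sum_{j=s}^r\Big(\frac{C_M}{\sqrt N}+\frac C\eta p_{j-1}\Big),\qquad\text{hence}\qquad p_r\le\frac{C_M}{\sqrt N}\Big(\frac C\eta\Big)^{r-s}.$$

Now replace, one at a time, the $l=t-s$ kernels in the term of index $s$ of (14) by their predictions. Each error term contains $l-1$ kernels and one difference of kernels, all acting on measures of zero mass. By (5), the expected total error is at most

$$l\,(C\eta)^{l-1}\cdot\frac{C_M}{\sqrt N}\Big(\frac C\eta\Big)^{l-1}\le\frac{C_MC^l}{\sqrt N},$$

since the powers of $\eta$ cancel. After the replacement, (13) applies. Summing over $s$ proves the lemma. ∎

### G. Proof of Lemma IV.7 (escape from collapsed codebooks)

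Let $T=\lceil2\log_2(N)/M\rceil$.

*Two trajectories cannot both stay stuck.* Start from a state whose consensus codebook is collapsed. Choose a unit vector $v=\Pi v$ and a number $A\ge1$ independent of $N$. Let $\tilde{\mathbb P}$ be the law of the process when, in the first iteration only, every phantom sample $g_k$ has mean $A\bar n_kv_k/(\theta\sqrt N)$. Its likelihood ratio $\Lambda$ satisfies $\mathbb E\Lambda^2\le e^{CA^2}$. We claim that the event $\mathcal A$ that iterations $0,\dots,T$ are stuck satisfies

$$\mathbb P(\mathcal A)\,\tilde{\mathbb P}(\mathcal A)\le C_M/A. \tag{15}$$

Run the two processes independently. The second is the ordinary process started from statistics in which each $s_k$ is shifted by $A\bar n_kv_k/\sqrt N$. We mark its quantities with a tilde. By Lemma IV.6 and Markov's inequality, outside an event of probability $C_M/A$,

$$\|\zeta_{t+1}\|_*+\|\tilde\zeta_{t+1}\|_*\le A(2C_1)^t/\sqrt N\quad\text{for all }t\ge0. \tag{16}$$

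Suppose that (16) holds and that $\mathcal A$ occurs in both processes. They then keep the same groups throughout. Define

$$a_t=\|\tilde\nu_t-\nu_t\|_*,\qquad b_t=|\Pi(\tilde\mu(t)-\mu(t))|,\qquad m_t=\max_i\|(\tilde\lambda_{i,t}-\lambda_{i,t})Q_i^{\nu_t}\|_1 .$$

For $t\le T$ and large $N$, we have $|\Pi\tilde\mu(t)|\le2\sqrt KL\eta$ and $b_t\le C\eta$. We show by induction that

$$a_t\le Rb_t,\qquad m_t\le b_t,\qquad b_t\ge A(c_2/\eta)^t/\sqrt N, \tag{17}$$

where $R$ and $c_2$ are constants and $\eta$ is so small that $c_2/\eta\ge2C_1$. At $t=0$ we have $b_0=A/\sqrt N$, $a_0\le Cb_0$, and $m_0\le C\eta b_0$ by (3).

Assume (17) at a time $t<T$. Then $a_t\le CR\eta\le\eta^{2/3}$, so Lemma IV.5 applies. Write

$$\tilde\nu_{t+1}-\nu_{t+1}=\frac1N\sum_i\tilde\lambda_{i,t}(Q_i^{\tilde\nu_t}-Q_i^{\nu_t})+\frac1N\sum_i(\tilde\lambda_{i,t}-\lambda_{i,t})Q_i^{\nu_t}+\tilde\zeta_{t+1}-\zeta_{t+1}.$$

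By (16) and (17), the terms after the first sum have total norm at most $2b_t$. If $\omega R\le1$, we get $a_{t+1}\le C_2b_t/\eta$, with $C_2$ independent of $R$.

Let $\tilde n_k^+$ be the mean weights under $\tilde\nu_{t+1}$. Obtain $w$ from $\Pi(\tilde\mu(t)-\mu(t))$ by subtracting its $\tilde n^+$-weighted average on each group. Then $|w|\le Cb_t$, and

$$(\tilde\nu_{t+1}-\nu_{t+1})(\ell_w)=\sum_k\tilde n_k^+\langle\tilde\mu_k^+-\mu_k^+,w_k\rangle+\sum_k(\tilde n_k^+-n_k^+)\langle\mu_k^+-z_k,w_k\rangle .$$

By the choice of $w$, the first sum depends on $\tilde\mu^+-\mu^+$ only through its projection by $\Pi$. It is thus at most $Cb_{t+1}b_t$. The second sum is at most $C(\varepsilon_1+\eta)a_{t+1}b_t$, because the move is at most $\varepsilon_1$. Comparing with the lower bound of Lemma IV.5 gives

$$Cb_{t+1}\ge\frac{b_t}\eta\Big(c-C\omega R-C\eta-CC_2(\varepsilon_1+\eta)\Big).$$

The constants here do not depend on $R$ or $\varepsilon_1$. Fix $\varepsilon_1$ so that $CC_2\varepsilon_1\le c/4$. Whenever $\eta$ and $\omega R$ are small, we then have $b_{t+1}\ge c_2b_t/\eta$, with $c_2$ independent of $R$. Next fix $R\ge C_2/c_2$, large enough for $t=0$. Finally take $\eta$ and $\rho$ small.

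This gives the first and third bounds of (17) at time $t+1$. For the second, (5) gives

$$m_{t+1}\le C\eta\,(m_t+Ca_t/\eta)\le C(1+R)b_t\le b_{t+1}.$$

The induction is complete. For large $M$ we have $c_2/\eta\ge2^{M/4}$, so $b_T\ge A\ge1$. This contradicts $b_T\le C\eta$ and proves (15).

*From the shifted process to the true one.* Let $\mathcal A'$ be the event that iterations $0,\dots,T+J$ are stuck. Let $U_j$ be its conditional probability given the randomness $\mathcal F_j$ of the iterations before $j$. This is a martingale with values in $[0,1]$.

Take $A$ so large that the right side of (15) is at most $\alpha^2/2$. If $j<J$ and $U_j\ge\alpha$, then $\mu(j)$ is collapsed and we can apply the shift at iteration $j$. By (15), the shifted conditional probability of $\mathcal A'$ is at most $\alpha/2$. That probability equals $U_j+\mathbb E[\Lambda(U_{j+1}-U_j)\mid\mathcal F_j]$. By Cauchy–Schwarz,

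$$\mathbb E[(U_{j+1}-U_j)^2\mid\mathcal F_j]\ge\beta:=\tfrac14\alpha^2e^{-CA^2}\quad\text{on }\{U_j\ge\alpha\}.$$

The expected squared increments of the martingale sum to at most $1$. With $J=\lceil1/(\alpha\beta)\rceil$, some $j<J$ therefore has $\mathbb P(U_j\ge\alpha)\le\alpha$. Hence $\mathbb P(\mathcal A')=\mathbb EU_j\le2\alpha$. ∎

### H. Proof of Lemma IV.8 (separation persists)

Here $c'$ depends only on $K,D,f$. Suppose $\mu$ has separation at least $s$, with $s\le1$. Each Voronoi cell then has $f$-mass at least $c's^D$. Since $f$ is bounded, the centroid of cell $k$ is at distance at least $c's^D$ from each bisector of $\mu_k$ and another codeword. So the centroids have separation at least $2\chi(s)$, where $\chi(s)=c's^D\le s/2$.

Let $p$ be an integer larger than $2(4+K)D/\varepsilon_0^2$. Let $\delta'$ be the result of applying $\chi$ to $\delta$ a total of $p+1$ times. Choose $\theta_0$ small, and then $\eta,\rho$ small. By (1) and (9), each $\mu_k^+$ is then within $\chi(\delta')/2$ of the centroid of its cell whenever the separation is at least $\delta'$. A separation of at least $s\in[\delta',1]$ is thus followed by one of at least $\chi(s)$.

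Take also $L\eta<\delta'$. By Lemma IV.3 and (8), an iteration with separation in $[\delta',\delta]$ lowers $E_P$ by at least $\varepsilon_0^2/2$. Fewer than $p$ such iterations can follow one another. The separation therefore returns above $\delta$ before it can fall below $\delta'$. ∎

### I. Proof of Theorem IV.9 (synchronization)

By Lemma IV.1(4), all iterations up to $e^{\gamma N}$ are accurate with probability at least $1-e^{-\gamma N}$. On this event, Lemma IV.2 allows at most $C/\varepsilon_1^2$ moves larger than $\varepsilon_1$. They cut time into a bounded number of runs of calm iterations. In each run, either every iteration is stuck or none is.

The runs start at stopping times. Apply Lemma IV.7 to each of the first $C/\varepsilon_1^2+1$ of them. With probability at least $1-C\alpha-o(1)$, a calm iteration which is not stuck occurs within $C(\ln(N)/M+J)$ iterations. For large $N$, the term $J$ is absorbed in $\ln(N)/M$. As $\alpha$ is arbitrary, the probability tends to $1$.

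At that iteration the separation exceeds $\delta$. By Lemma IV.8 it remains at least $\delta'$ up to time $e^{\gamma N}$. By (7), node $i$ and the consensus codebook then disagree only in $K^2$ slabs of width $Ce_i/\delta'$. These have $P$-mass at most $C(e_i+\rho)$. Averaging over $i$ gives the bound on $\mathrm{PMM}(t)$.

For the last statement, apply Lemma IV.2(1) with tolerance $\min(\varepsilon,\delta'/4)$, which forces the nearby stationary codebook to have distinct codewords. Lemma IV.2(2) bounds the number of moves larger than the resulting $\varepsilon'$. ∎

### J. Proof of Theorem V.1 (lower bound)

Condition on all message targets. Let $A_i$ be the set of nodes, including $i$, from which a chain of messages reaches $i$ during the first $Mt$ rounds. The codebook $\mu^{(i)}(t)$ is a function of the initial codewords and phantom samples of the nodes in $A_i$.

Ties have probability zero, so permuting the labels of these variables permutes the labels of $\mu^{(i)}(t)$. Hence the label given by node $i$ to a fixed $x$ is uniform. The labels given by $i$ and $j$ are independent when $A_i\cap A_j=\emptyset$.

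Each node belongs to at most $2^{Mt}$ sets $A_i$, so at most $N4^{Mt}$ ordered pairs of these sets intersect. Let $p_k(x)$ be the fraction of nodes which give $x$ the label $k$. Then

$$\mathbb E\sum_k\big(p_k(x)-1/K\big)^2\le4^{Mt}/N,$$

and so $\mathbb E\max_kp_k(x)\le1/K+2^{Mt}/\sqrt N$. The result follows from $\mathrm{PMM}(t)\ge1-\int\max_kp_k\,dP$. ∎
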